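\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{bigthm}{Theorem}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{ex}[thm]{Example}

\newcommand{\C}{\mathcal C}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cW}{\mathcal W}
\newcommand{\R}{\mathbb R}
\newcommand{\ER}{\exists\mathbb R}
\newcommand{\sm}{\setminus}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\pos}{pos}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\link}{link}

\title{Exponential Universality of Hyperplane Neural Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
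A hyperplane code is the set of activity patterns of a one-layer feedforward network on a convex set of inputs. We prove that codes on $n$ neurons with shellable polar complexes simulate, up to homotopy, all systems of strict polynomial inequalities with at most $2^n/n^c$ arithmetic steps, for an absolute constant $c$. Hence recognizing stable hyperplane codes is $\ER$-complete even when the input is a table of $2^n$ bits, and under the Exponential Time Hypothesis it takes time doubly exponential in $n$. Unconditionally, the integer weights needed to produce a stable hyperplane code from positive inputs can be triply exponential in $n$. Both lower bounds are sharp up to $O(\log n)$ neurons. The codes we construct are closed under silencing any neuron other than three exceptional ones. With two exceptional neurons, we characterize the stable hyperplane codes.
\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
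\tableofcontents

\section{Introduction}

A layer of $n$ threshold neurons answers each input with a \emph{codeword}, the set $\sigma\subseteq[n]=\{1,\dots,n\}$ of neurons that fire. As the input ranges over an open convex set, the codewords form a \emph{hyperplane code} $\C\subseteq 2^{[n]}$ \cite{GI}. Itskov, Kunin and Rosen \cite{IKR} asked how to tell whether a given code arises in this way. They associated to $\C$ its \emph{polar complex}, proved that this complex is shellable when the network is stable, and derived almost all of the known obstructions from shellability. They asked whether shellability is also sufficient. We take up the broader question: can any efficient test on the polar complex recognize the stable hyperplane codes?

The earlier negative results come from oriented matroids. Stable hyperplane codes are the realizable lopsided sets of Lawrence \cite{Law}; see also \cite{BCK,CCK}. Lawrence found a lopsided set that is not realizable, and Morris \cite{Mor} found one with $n=7$. By the universality theorem of Mn\"ev \cite{Mnev,Shor}, realizability of oriented matroids is complete for the existential theory of the reals, $\ER$, and Kunin, Lienkaemper and Rosen \cite{KLR} carried this hardness over to convex neural codes. Such reductions spend at least one neuron on each unknown. They do not answer our question, because the polar complex has at least $2^n$ faces, while realizability of an oriented matroid on $n$ elements involves only $n^2$ unknowns and can be decided in time $2^{n^{O(1)}}$.

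We show that hyperplane codes are exponentially more expressive than this: $n$ neurons can carry $2^n/n^{O(1)}$ real unknowns and arbitrary strict polynomial inequalities of that total size. The unknowns are stored in the shape of the input set.

Section~\ref{S:background} fixes notation and defines the weight space of a code. In Section~\ref{S:obstruction} we study codes that are closed under silencing certain neurons, and find a new obstruction, which already occurs on six neurons. Section~\ref{S:main} states the universality theorem and its consequences for running time and for the size of weights, and Section~\ref{S:discussion} discusses them. In Section~\ref{S:dimension} we show that a stable hyperplane code can need $\Omega(n)$ input dimensions when the lower bound of \cite{IKR} is two. The main results are proved in Section~\ref{S:proofs}.

\section{Background}\label{S:background}

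\subsection{Stable hyperplane codes and the polar complex}
Logarithms are in base two. Codes are nonempty, except for the fibers of Section~\ref{S:decreasing}. For $z\in\R^n$ put $\pos(z)=\{i\mid z_i>0\}$, and for $K\subseteq\R^n$ put $\pos(K)=\{\pos(z)\mid z\in K\}$.

\begin{defn}[\cite{IKR}]
A \emph{realization} of $\C\subseteq2^{[n]}$ in $\R^d$ consists of an open convex set $X\subseteq\R^d$ and non-constant affine functions $f=(f_1,\dots,f_n)$ with $\C=\pos(f(X))$. It is \emph{stable} if, at each point of $X$, the $f_i$ that vanish have linearly independent gradients. A \emph{(stable) hyperplane code} is a code with a (stable) realization.

The \emph{polar complex} $\Gamma(\C)$ is the simplicial complex on $[n]\sqcup\overline{[n]}$ whose facets are the sets $\Sigma(\sigma)=\sigma\sqcup\overline{[n]\sm\sigma}$ for $\sigma\in\C$.
\end{defn}

An ordering of the codewords is a \emph{shelling} if, for each $\sigma$, the faces of $\Sigma(\sigma)$ lying in no earlier facet have a unique minimal element $r(\sigma)$. A shelling induces a shelling of every link \cite[Proposition 10.14]{BW}. The polar complex of a stable hyperplane code is shellable \cite[Theorem 4]{IKR}.

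We identify the faces of $\Gamma(2^{[n]})$ with sign vectors $F\in\{+,-,0\}^n$, reading $i$ as $F_i=+$ and $\bar i$ as $F_i=-$. Each $F$ has a \emph{cube} and a \emph{cone},
\[ [F]=\{\sigma\subseteq[n]\mid F\subseteq\Sigma(\sigma)\},\qquad O_F=\{z\in\R^n\mid \sign z=F\}. \]
We write $O_\sigma$ for the open orthant $O_{\Sigma(\sigma)}$. The following elementary facts will be used throughout.

\begin{lem}\label{L:convex}
Let $K\subseteq\R^n$ be convex and let $F$ be a sign vector.
\begin{enumerate}
\item[(a)] If $K$ is open, then $\sigma\in\pos(K)$ if and only if $K$ meets $\overline{O_\sigma}$, and $[F]\subseteq\pos(K)$ if and only if $K$ meets $O_F$.
\item[(b)] If $K$ is compact, then $K$ misses $\overline{O_\tau}$ if and only if some $y\in-O_\tau$ is positive on $K$, meaning that $\ip zy>0$ for all $z\in K$.
\item[(c)] Suppose $K$ is open, $F\ne0$, and $\pos(K)=2^{[n]}\sm[-F]$. Then some nonzero $y\in\overline{O_F}$ is nonnegative on $K$. Every such $y$ lies in $O_F$ and is positive on $K$.
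\end{enumerate}
\end{lem}

\begin{proof}
(a) An open set meeting $\overline{O_\sigma}$ meets $O_\sigma$, and every $z$ lies in $\overline{O_{\pos(z)}}$. This proves the first claim. It also proves the ``if'' part of the second, since $O_F\subseteq\overline{O_\sigma}$ for $\sigma\in[F]$. For the converse, induct on the number of zeros of $F$. Replacing one zero by $+$ and by $-$ gives two points of $K$, and the segment between them crosses $O_F$.

(b) Every $y\in-O_\tau$ is nonpositive on $\overline{O_\tau}$. Conversely, strict separation gives a vector in $-\overline{O_\tau}$ that is positive on $K$, and we may perturb it into $-O_\tau$.

(c) Separate $K$ from the open cone $\{z\mid F_jz_j<0\text{ whenever }F_j\neq0\}$ to obtain $y$. Any such $y$ is positive on $K$, since $K$ is open. Suppose $y_j=0\ne F_j$. Then $y$ is nonpositive on an orthant that agrees with $F$ at $j$ and with $-F$ on the rest of its support. But $K$ meets that orthant.
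\end{proof}

\begin{lem}\label{L:fibers}
Let $U\subseteq\R^a\times\R^b$ be open. If the projection of $U$ to $\R^a$ has convex fibers, it is a homotopy equivalence onto its image.
\end{lem}

\begin{proof}
Since $U$ is open, there are local sections that are constant in $\R^b$. A partition of unity combines them into a global section, and $U$ deformation retracts to this section along segments.
\end{proof}

\subsection{The weight space}
To compare the networks that produce a code, we fix a common format: one input neuron for each codeword, positive inputs, and zero thresholds.

\begin{defn}
The \emph{weight space} $\cW(\C)$ is the set of matrices $W=(w_\sigma)_{\sigma\in\C}\in\R^{n\times\C}$ such that each column $w_\sigma$ lies in $O_\sigma$, and the convex hull $\conv W$ of the columns misses $\overline{O_\tau}$ for every $\tau\notin\C$.
\end{defn}

\begin{lem}\label{L:weights}
A code $\C$ is a stable hyperplane code if and only if $\cW(\C)\ne\varnothing$. Each $W\in\cW(\C)$ gives a stable realization $f(x)=Wx$ on $X=\R^{\C}_{>0}$.
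\end{lem}

\begin{proof}
Let $(f,X)$ be a stable realization. If $f(X)$ meets $\overline{O_\sigma}$, then by independence of the gradients it meets $O_\sigma$. So we may pick $w_\sigma\in f(X)\cap O_\sigma$ for each $\sigma\in\C$, and the resulting matrix lies in $\cW(\C)$.

Conversely, let $W\in\cW(\C)$ and $x\in\R^\C_{>0}$. The point $Wx$ is a positive multiple of a point of $\conv W$, so $[\sign Wx]\subseteq\C$. In particular $\pos(Wx)\in\C$. Moreover, on the rows where $Wx$ vanishes, the columns of $W$ show every strict sign pattern, so these rows are independent. Finally, each $\sigma\in\C$ is produced by inputs near the $\sigma$-th axis.
\end{proof}

A \emph{presentation} of $\C$ is a pair of finite indexed families $\cA,\cB$ of sign vectors with
\[ \C=\bigcup_{A\in\cA}[A],\qquad 2^{[n]}\sm\C=\bigcup_{B\in\cB}[-B]. \]
Let $Z(\cA,\cB)$ be the space of all choices of $x_A\in O_A$ and $y_B\in O_B$ such that $\ip{x_A}{y_B}>0$ for all $A\in\cA$ and $B\in\cB$. The \emph{standard} presentation consists of the $\Sigma(\sigma)$ with $\sigma\in\C$ and the $-\Sigma(\tau)$ with $\tau\notin\C$. Treating a code and its complement symmetrically is an idea of Lawrence \cite{Law}.

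\begin{lem}\label{L:presentation}
For every presentation of $\C$, the space $Z(\cA,\cB)$ is homotopy equivalent to $\cW(\C)$. For the standard presentation, forgetting the $y_B$ maps $Z(\cA,\cB)$ onto $\cW(\C)$.
\end{lem}

\begin{proof}
Forgetting the $x_A$ is a projection with convex fibers. Its image consists of the families $(y_B)$ for which the open convex set $K=\{z\mid\ip z{y_B}>0\text{ for all }B\}$ meets every $O_A$. By Lemma~\ref{L:convex}(a), this means $\C\subseteq\pos(K)$. By Lemma~\ref{L:fibers}, the homotopy type of $Z(\cA,\cB)$ is therefore independent of $\cA$. Symmetrically, it is independent of $\cB$. In the standard presentation, forgetting the $y_B$ has convex fibers, and its image is $\cW(\C)$ by Lemma~\ref{L:convex}(b).
\end{proof}

\section{A new obstruction for hyperplane codes}\label{S:obstruction}

\subsection{The known obstructions}
By \cite[Theorem 5]{IKR}, a code with a shellable polar complex has no weak bitflip, sphere link or chamber obstruction. The case of strong bitflip obstructions was left open there. We settle it first, so that all the codes constructed below pass every test in \cite{IKR}.

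Write $\Delta(\C)$ for the complex of all subsets of codewords. A \emph{bitflip} of $\C$ is a code $\C'=\{\sigma\triangle g\mid\sigma\in\C\}$ with $g\subseteq[n]$. A \emph{strong bitflip obstruction} is a face $\tau\in\Delta(\C')\sm\C'$, for some bitflip $\C'$, whose link in $\Delta(\C')$ is not collapsible.

\begin{prop}\label{P:strong}
If $\Gamma(\C)$ is shellable, then $\C$ has no strong bitflip obstruction.
\end{prop}

\begin{proof}
Bitflips preserve the polar complex up to isomorphism. The code $\{\sigma\sm\tau\mid\tau\subseteq\sigma\in\C\}$ has polar complex $\link_\tau\Gamma(\C)$ and simplicial complex $\link_\tau\Delta(\C)$. So it suffices to prove that $\Delta(\C)$ is collapsible when $\Gamma(\C)$ is shellable and $\varnothing\notin\C$.

We induct on $|\C|$, the case of one codeword being clear. Let $\sigma$ be the last codeword of a shelling. The complex $\Delta(\C)$ consists of the faces of $\Gamma(\C)$ without barred vertices, so
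\[ \Delta(\C)\sm\Delta(\C\sm\{\sigma\})=\{\nu\mid r(\sigma)\subseteq\nu\subseteq\sigma\}. \]
If $r(\sigma)\not\subseteq\sigma$, this set is empty. If $r(\sigma)\subsetneq\sigma$, removing it is a collapse. Suppose finally that $r(\sigma)=\sigma$. The link of $\overline{[n]\sm\sigma}$ is the polar complex of $\C\cap2^\sigma$, and the last facet of its induced shelling is attached along its whole boundary. So this link is not contractible. A shellable polar complex is either collapsible or that of the full code \cite[Lemma 7.5]{IKR}. Thus $2^\sigma\subseteq\C$, contradicting $\varnothing\notin\C$.
\end{proof}

\subsection{Decreasing codes}\label{S:decreasing}

\begin{defn}
Let $[n]=D\sqcup T$ with $D\neq\varnothing$. A code $\C$ is \emph{decreasing on $T$} if $\sigma\sm\{i\}\in\C$ whenever $\sigma\in\C$ and $i\in T$. Its \emph{fiber} over $t\subseteq T$ is
\[ \C_t=\{\sigma\subseteq D\mid\sigma\cup t\in\C\}. \]
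\end{defn}

Thus $\C$ is decreasing exactly when $t\subseteq u$ implies $\C_t\supseteq\C_u$. In the rest of this subsection $\C$ is decreasing on $T$. Shellability of such a code can be checked one fiber at a time.

\begin{prop}\label{P:shelling}
The complex $\Gamma(\C)$ is shellable if and only if $\Gamma(\C_t)$ is shellable for every nonempty fiber.
\end{prop}

\begin{proof}
The complexes $\Gamma(\C_t)$ are links in $\Gamma(\C)$, which gives one direction. For the other, list the sets $t$ by increasing size, and list each fiber in a shelling order. Let $G\subseteq\Sigma(\sigma\cup t)$ with $\sigma\in\C_t$. If $G$ omits some $i\in t$, it lies in the earlier facet $\Sigma(\sigma\cup(t\sm\{i\}))$. If $t\subseteq G$, then every facet containing $G$ lies over a superset of $t$, and can be earlier only if it lies over $t$. So $G$ is new exactly when it contains $t\cup r(\sigma)$, where $r(\sigma)$ is taken in $\Gamma(\C_t)$.
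\end{proof}

Realizability, in contrast, couples the fibers. The next proposition describes this coupling by inequalities between vectors in $\R^D$.

\begin{prop}\label{P:local}
Let $\cA$ and $\cB$ be finite families of pairs, each consisting of a sign vector on $D$ and a subset of $T$. Suppose that for every $t\subseteq T$,
\[ \C_t=\bigcup_{(A,u)\in\cA,\ u\supseteq t}[A],\qquad 2^D\sm\C_t=\bigcup_{(B,v)\in\cB,\ v\subseteq t}[-B]. \]
Then $\cW(\C)$ is homotopy equivalent to the solution set of
\begin{equation}\label{eq:local}
x_{A,u}\in O_A,\qquad y_{B,v}\in O_B,\qquad \ip{x_{A,u}}{y_{B,v}}>0\quad\text{whenever }v\subseteq u.
\end{equation}
This remains true if we omit from \eqref{eq:local} any pairs whose sign vector has at most one nonzero entry.
\end{prop}

\begin{proof}
Extend $A$ to a sign vector on $[n]$ by $0$ on $u$ and $-$ on $T\sm u$. Extend $B$ by $-$ on $v$ and $0$ on $T\sm v$. These extensions form a presentation of $\C$, so Lemma~\ref{L:presentation} applies. If $\hat x,\hat y\in\R^n$ have the extended signs, and $x,y$ are their restrictions to $D$, then
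\[ \ip{\hat x}{\hat y}=\ip xy+\sum_{i\in v\sm u}|\hat x_i|\,|\hat y_i|. \]
Forget the $T$-coordinates of all the vectors $\hat x$. The fibers are convex. Taking these coordinates large in absolute value satisfies every inequality with $v\not\subseteq u$, so a fiber is nonempty exactly when \eqref{eq:local} holds. The $T$-coordinates of the vectors $\hat y$ are now restricted only in sign, and we forget them too.

If $v\subseteq u$, then $[A]\cap[-B]=\varnothing$, so $A$ and $B$ agree in some nonzero entry. If one of them has no other nonzero entry, the inequality holds automatically. Omitting such a pair therefore removes only a contractible factor.
\end{proof}

\begin{cor}\label{C:nested}
Suppose there are open convex sets $K_t\subseteq\R^D$, possibly empty, with $\pos(K_t)=\C_t$ and $K_t\supseteq K_u$ for $t\subseteq u\subseteq T$. Then $\C$ is a stable hyperplane code.
\end{cor}

\begin{proof}
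Use the pairs $(\Sigma(\sigma),u)$ with $\sigma\in\C_u$ and $(-\Sigma(\tau),v)$ with $\tau\notin\C_v$. For the first kind choose $x\in K_u\cap O_\sigma$. The chosen points with $u\supseteq v$ lie in $K_v$, so their convex hull misses $\overline{O_\tau}$ for $\tau\notin\C_v$. Lemma~\ref{L:convex}(b) supplies the vectors $y$ in \eqref{eq:local}.
\end{proof}

\begin{lem}\label{L:project}
Let $(f,X)$ be a realization of $\C$, not necessarily stable. Let $E\subseteq D$ satisfy $\{\sigma\cap E\mid\sigma\in\C\}=2^E$, and put $f_E=(f_j)_{j\in E}$. Then the sets
\[ K^E_t=f_E\bigl(\{x\in X\mid f_i(x)>0\text{ for all }i\in t\}\bigr) \]
are open and convex, they shrink as $t$ grows, and $\pos(K_t^E)=\{\sigma\cap E\mid\sigma\in\C_t\}$. In particular, if $\C_\varnothing=2^D$ and $\C$ is a hyperplane code, then it is a stable hyperplane code.
\end{lem}

\begin{proof}
Since $\bigcup_{u\supseteq t}\C_u=\C_t$, only openness needs proof. It suffices to show that $f_E$ maps $\R^d$ onto $\R^E$. Let $y\in\R^E$ be nonzero. Choose $x,x'\in X$ with $\pos f_E(x)=\{j\mid y_j>0\}$ and $\pos f_E(x')=\{j\mid y_j<0\}$. Then $y_jf_j(x)>y_jf_j(x')$ whenever $y_j\ne0$. So $\ip{f_E}{y}$ is not constant, and $f_E$ is onto. The last statement follows from Corollary~\ref{C:nested} with $E=D$.
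\end{proof}

\subsection{Cycle obstructions}
When $D$ has two elements, \eqref{eq:local} only compares slopes in the plane.

\begin{defn}
Let $D=\{1,2\}$ and let $\C$ be decreasing on $T=[n]\sm D$. Define a directed graph on the subsets of $T$ as follows. Whenever $v\subseteq u$, $\C_v=2^D\sm\{\tau\}$ and $\C_u=\{\sigma\}$, draw $v\to u$ if $\sigma\triangle\tau=\{1\}$, and draw $u\to v$ if $\sigma\triangle\tau=\{2\}$. A \emph{cycle obstruction} is a directed cycle in this graph.
\end{defn}

\begin{bigthm}[Cycle criterion]\label{T:cycle}
Let $\C$ be decreasing on $[n]\sm\{1,2\}$. Then $\C$ is a stable hyperplane code if and only if $\Gamma(\C)$ is shellable and $\C$ has no cycle obstruction.
\end{bigthm}

\begin{proof}
Shellability is necessary, so assume it. By Proposition~\ref{P:shelling}, no fiber consists of exactly two antipodal words. Apply Proposition~\ref{P:local} to the maximal cubes of the fibers and of their complements. A sign vector with two nonzero entries arises only from a fiber $\C_u=\{\sigma\}$, giving a vector $x\in O_\sigma$, or from a fiber $\C_v=2^D\sm\{\tau\}$, giving a vector $y\in-O_\tau$.

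Put $\rho(u)=|x_1/x_2|$ and $\rho(v)=|y_2/y_1|$. The term $x_jy_j$ is positive exactly when $j\in\sigma\triangle\tau$. So $\ip xy>0$ is automatic if $\sigma\triangle\tau=D$. It says $\rho(v)<\rho(u)$ if $\sigma\triangle\tau=\{1\}$, and $\rho(u)<\rho(v)$ if $\sigma\triangle\tau=\{2\}$. Positive numbers $\rho$ that increase along every arrow exist exactly when there is no directed cycle.
\end{proof}

\begin{ex}\label{Ex:six}
Writing $12$ for $\{1,2\}$ and so on, let $\C$ be the code
\[ \{\varnothing,1,2,12,\ 3,13,123,\ 4,24,124,\ 5,15,125,\ 6,26,126,\ 34,\ 56,\ 1245,\ 1236\}. \]
It is decreasing on $\{3,4,5,6\}$. Its nonempty fibers are $\C_\varnothing=2^D$ and
\[ \C_3=\C_5=\{\varnothing,1,12\},\quad \C_4=\C_6=\{\varnothing,2,12\},\quad \C_{34}=\C_{56}=\{\varnothing\},\quad \C_{45}=\C_{36}=\{12\}. \]
Their polar complexes are connected graphs, so $\Gamma(\C)$ is shellable. However,
\[ 3\to36\to6\to56\to5\to45\to4\to34\to3 \]
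is a cycle obstruction. By Theorem~\ref{T:cycle} and Lemma~\ref{L:project}, $\C$ is not a hyperplane code.
\end{ex}

\section{The main results}\label{S:main}

We now pass from two exceptional neurons to three. First we fix how the size of a polynomial system is measured.

\begin{defn}
A \emph{system of size $m$} is a list $g_1,\dots,g_m\in\mathbb Z[z_1,\dots,z_N]$ together with a set $J\subseteq[m]$. The list contains all the variables. Each other entry is the constant $1$, or is given as the sum, difference or product of two earlier entries. The \emph{solution set} is
\[ S=\{z\in\R^N\mid g_j(z)>0\text{ for all }j\in J\}. \]
\end{defn}

\begin{bigthm}[Exponential universality]\label{T:universal}
There is an absolute constant $c$ with the following property. Given $n\ge2$ and a system of size $m\le2^n/n^c$ with solution set $S$, one can compute in time $2^{O(n)}$ a code $\C\subseteq2^{[n]}$ such that
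\begin{enumerate}
\item[1.] $\C$ is decreasing on all but three neurons, and $\Gamma(\C)$ is shellable;
\item[2.] $\cW(\C)$ is homotopy equivalent to $S$;
\item[3.] if $S\ne\varnothing$ then $\C$ is a stable hyperplane code, and if $S=\varnothing$ then $\C$ is not a hyperplane code.
\end{enumerate}
\end{bigthm}

For example, the inequalities $z_1^2>0,\dots,z_N^2>0$ form a system of size $2N$. So a weight space on $n$ neurons can have $2^{\lfloor 2^{n-1}/n^c\rfloor}$ connected components.

Recall that $\ER$ is the class of problems reducible in polynomial time to the solvability of polynomial equations and inequalities over $\R$. It contains NP. The Exponential Time Hypothesis asserts that 3-SAT on $N$ variables cannot be solved in time $2^{\delta N}$ for some $\delta>0$.

\begin{bigthm}\label{T:complexity}
Consider the problem of deciding whether a code $\C\subseteq2^{[n]}$, given as a table of $2^n$ bits, is a stable hyperplane code.
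\begin{enumerate}
\item[1.] The problem is $\ER$-complete.
\item[2.] It can be solved in time $2^{O(n^22^n)}$. Under the Exponential Time Hypothesis, it cannot be solved in time $2^{o(2^n/n^c)}$, with $c$ as in Theorem~\ref{T:universal}.
\end{enumerate}
Both hardness statements hold for codes with shellable polar complexes, and both hold for recognizing hyperplane codes that need not be stable.
\end{bigthm}

The next result needs no complexity assumption. For a stable hyperplane code $\C$, let $M(\C)$ be the least $M$ such that $\C$ has a realization $f(x)=Wx-h$ on $X=\R^d_{>0}$, where $W$ and $h$ have integer entries of absolute value at most $M$. The number $d$ of inputs is unrestricted, and this realization need not be stable. Let $M(n)$ be the maximum of $M(\C)$ over the stable hyperplane codes on $n$ neurons.

\begin{bigthm}\label{T:weights}
There is an absolute constant $c'$ such that, for all large $n$,
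\[ 2^n/n^{c'}\ \le\ \log\log M(n)\ \le\ c'n\,2^n. \]
In particular, $|\log\log\log M(n)-n|=O(\log n)$.
\end{bigthm}

\section{Discussion}\label{S:discussion}

Proposition~\ref{P:strong} and Example~\ref{Ex:six} answer the two specific questions raised in \cite[Section 5]{IKR}. Shellability implies the absence of all the obstructions found there, and it does not imply realizability. Counterexamples of the latter kind can also be obtained from non-stretchable pseudoline arrangements. Example~\ref{Ex:six} is smaller, and it has one coordinate fewer than the non-realizable lopsided set of Morris \cite{Mor}. We do not know whether five neurons suffice.

Theorem~\ref{T:complexity} concerns every possible strengthening of shellability. The polar complex has between $2^n$ and $3^n$ faces. Unless $\mathrm{NP}=\ER$, the stable hyperplane codes are therefore not characterized by the existence of any certificate that can be checked in time polynomial in the number of faces. This covers orderings, collapsing sequences and matchings of faces subject to efficiently checkable rules. It also covers such rules on the multigraded Betti numbers used in \cite[Section 6]{IKR}. For codes that are decreasing on all but $r$ neurons, the change occurs between $r=2$ and $r=3$:
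\[
\begin{array}{c|c|c}
 & \text{recognition from the table} & \text{conditions to be solved}\\ \hline
r\le2 & \text{polynomial time} & \text{comparisons of slopes}\\
r\ge3 & \ER\text{-complete} & \text{arbitrary strict polynomial inequalities.}
\end{array}
\]

The plan of encoding arithmetic by points and lines is that of Mn\"ev and Shor \cite{Mnev,Shor}. Repeated squaring was used by Goodman, Pollack and Sturmfels \cite{GPS} to force doubly exponential coordinates for $n$ points in the plane. Proposition~\ref{P:local} extends the known fact that simplicial complexes are hyperplane codes \cite{GI,CCK}. What is new here is that the lines need not be neurons. A line is attached to a \emph{set} of neurons, as a line bounding the projection of the region where they all fire. This accounts for the additional exponential in Theorems~\ref{T:universal}--\ref{T:weights}.

All of these are worst-case results about exact realization. They leave room for efficient tests on special families of codes, as Theorem~\ref{T:cycle} shows. We have not tried to optimize the constants, and our upper bounds are only for stable hyperplane codes.

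\section{The dimension of a hyperplane code}\label{S:dimension}

A stable hyperplane code on $n$ neurons has a stable realization in $\R^n$: take the coordinate functions on a small open convex neighborhood of $\conv W$, where $W\in\cW(\C)$. In the other direction, the spherical links of $\Gamma(\C)$ give a lower bound on the dimension \cite[Section 6.2]{IKR}. This bound equals the largest dimension of a cube contained in $\C$, which for these codes is the VC dimension. For simplicial complexes it is correct up to a factor of two \cite{CCK}. Alon, Moran and Yehudayoff \cite{AMY} found lopsided sets of VC dimension two that need dimension roughly $\sqrt n$ or more. Decreasing codes give a gap of the largest possible order.

\begin{bigthm}\label{T:dimension}
For $n=5k$ there is a stable hyperplane code on $n$ neurons that contains no cube of dimension three, has at most four neurons in each codeword, and has no realization in $\R^d$ unless $d\ge\varepsilon n-1$. Here $\varepsilon>0$ is an absolute constant.
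\end{bigthm}

\begin{proof}
Alon, Frankl and R\"odl \cite{AFR} proved that there are matrices $A\in\{+,-\}^{k\times k}$ such that every real matrix with sign pattern $A$ has rank $\Omega(k)$. Fix one. Let $D$ consist of $k$ pairs $\{i,i'\}$, and let $T$ consist of neurons $r_j,p_i^+,p_i^-$ for $i,j\in[k]$.

Let $K_\varnothing\subseteq\R^D$ be defined by $z_\mu+z_\nu<0$ for all $\mu,\nu$ in different pairs. Inside $K_\varnothing$, define open convex sets by the following conditions:
\begin{align*}
K_{r_j}&:\quad z_i>z_{i'}\text{ for all $i$ with }A_{ji}=+,\quad z_i<4z_{i'}\text{ for all $i$ with }A_{ji}=-;\\
K_{p_i^+}&:\quad z_i>3z_{i'},\quad z_\mu<0\text{ for }\mu\notin\{i,i'\};\\
K_{p_i^-}&:\quad z_i<2z_{i'},\quad z_\mu<0\text{ for }\mu\notin\{i,i'\}.
\end{align*}
For $t=\{p_i^+,p_i^-\}$ and for $t=\{r_j,p_i^{-A_{ji}}\}$, let $K_t$ be the intersection of the two corresponding sets. Let all other $K_t$ be empty. By Corollary~\ref{C:nested}, the fibers $\C_t=\pos(K_t)$ define a stable hyperplane code $\C$.

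Put $P_i^+=\{\varnothing,i,ii'\}$ and $P_i^-=\{\varnothing,i',ii'\}$. The nonempty fibers are
\[ \C_\varnothing=\bigcup_i2^{\{i,i'\}},\quad \C_{r_j}=\bigcup_iP_i^{A_{ji}},\quad \C_{p_i^\pm}=P_i^\pm,\quad \C_{\{p_i^+,p_i^-\}}=\{\varnothing\},\quad \C_{\{r_j,p_i^{-A_{ji}}\}}=\{ii'\}. \]
So codewords have at most four elements. A cube in $\C_t$ has dimension at most $2-|t|$, and hence $\C$ contains no cube of dimension three.

Now let $(f,X)$ be a realization of $\C$ in $\R^d$. Fix $i$, and apply Lemma~\ref{L:project} with $E=\{i,i'\}$. If $t$ is one of the neurons $p_i^+,p_i^-,r_j$, then $\pos(K_t^E)$ is $P_i^+$ or $P_i^-$. By Lemma~\ref{L:convex}(c), there is $\lambda_i(t)>0$ such that $z_i-\lambda_i(t)z_{i'}$ is positive on $K_t^E$ in the first case, and negative in the second. Each of the two-element sets $t$ above that contains $p_i^+$ or $p_i^-$ supplies a point of an open quadrant common to two of these half-planes. It follows that
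\[ \lambda_i(p_i^-)<\lambda_i(p_i^+),\qquad \lambda_i(r_j)<\lambda_i(p_i^-)\text{ if }A_{ji}=+,\qquad \lambda_i(r_j)>\lambda_i(p_i^+)\text{ if }A_{ji}=-. \]
Choose $x_j\in X$ with codeword $\{r_j\}$. Since $f_{i'}(x_j)\le0$, the number $f_i(x_j)-\lambda_i(p_i^-)f_{i'}(x_j)$ has sign $A_{ji}$. These numbers are the values of $k$ affine functions at $k$ points of $\R^d$. They form a matrix of rank at most $d+1$, so $d+1=\Omega(k)$.
\end{proof}

\section{Proofs of Theorems \ref{T:universal}, \ref{T:complexity} and \ref{T:weights}}\label{S:proofs}

The proof of Theorem~\ref{T:universal} has three parts. First we show that conditions on linear forms in $\R^3$ can be stored in a code, provided the forms are suitably labeled by subsets of $T$. Next we rewrite a polynomial system in terms of three simple kinds of inequality. Lastly we express these by linear forms and find labels that use few neurons. Throughout, $D=\{1,2,3\}$.

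\subsection{From sign systems to codes}

\begin{defn}
A \emph{sign system} consists of a finite set $L$ of \emph{forms}, a collection $P$ of two- and three-element subsets of $L$ called \emph{constraints}, and nonzero sign vectors $s(\ell),s(p)$ on $D$ for $\ell\in L$ and $p\in P$. We require that two constraints share at most one form, and that $s(\ell)$ and $s(p)$ agree in a nonzero entry whenever $\ell\in p$.

A \emph{solution} is a choice of $y_\ell\in O_{s(\ell)}$ for each form, such that for each constraint $p$ some $x\in O_{s(p)}$ satisfies $\ip x{y_\ell}>0$ for all $\ell\in p$.

Given sets $t_\ell\subseteq T$ for $\ell\in L$, write $t_q=\bigcup_{\ell\in q}t_\ell$ for $q\subseteq L$, and $L(t)=\{\ell\mid t_\ell\subseteq t\}$ for $t\subseteq T$. The sets $t_\ell$ form a \emph{labeling} if $L(t_q)=q$ whenever $|q|\le1$ or $q\in P$.
\end{defn}

The \emph{code of a labeled sign system} is the code on $D\sqcup T$ with fibers
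\begin{equation}\label{eq:fibers}
\C_t=\begin{cases}
2^D&\text{if }L(t)=\varnothing,\\
2^D\sm[-s(\ell)]&\text{if }L(t)=\{\ell\},\\
[s(p)]&\text{if }|L(t)|\ge2\text{ and }L(t)\subseteq p\in P,\\
\varnothing&\text{otherwise.}
\end{cases}
\end{equation}
In the third case the constraint $p$ is unique.

\begin{lem}\label{L:code}
This code is decreasing on $T$, has $\C_\varnothing=2^D$, and has a shellable polar complex. Its weight space is homotopy equivalent to the set of solutions of the sign system.
\end{lem}

\begin{proof}
The set $L(t)$ grows with $t$, and $[s(p)]\cap[-s(\ell)]=\varnothing$ for $\ell\in p$. So the fibers decrease. Taking $q=\varnothing$ in the definition of a labeling gives $\C_\varnothing=2^D$. Each nonempty fiber is $\pos(K)$, where $K$ is $\R^3$, an open half-space, or an intersection of open coordinate half-spaces. It is thus a stable hyperplane code, and $\Gamma(\C)$ is shellable by Proposition~\ref{P:shelling}.

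We apply Proposition~\ref{P:local}. Put $(s(p),t)$ in $\cA$ for each $t$ in the third case of \eqref{eq:fibers}, and put $(s(\ell),t_\ell)$ in $\cB$ for each form $\ell$. The fibers in the first two cases, and the complements of the fibers in the last two, are unions of cubes $[F]$ where $F$ has one nonzero entry. We complete $\cA$ and $\cB$ with the corresponding pairs, which may then be omitted from \eqref{eq:local}.

What remains are vectors $y_\ell\in O_{s(\ell)}$ and $x_t\in O_{s(p)}$ with $\ip{x_t}{y_\ell}>0$ for all $\ell\in L(t)$. Here $L(t)\subseteq p$, with equality for $t=t_p$. So forgetting the $x_t$ maps this space onto the set of solutions, with convex fibers.
\end{proof}

\subsection{A normal form for polynomial systems}
In this subsection all new variables range over the positive reals, and all inequalities are strict inequalities between continuous functions. We use the following consequence of Lemma~\ref{L:fibers}.

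\smallskip
\noindent\emph{Elimination.} Suppose a system contains the inequality $u>\varphi$, where $\varphi$ is a positive continuous function of the variables other than $u$. Suppose also that all other inequalities stay true when $u$ is decreased. Delete $u>\varphi$ and substitute $\varphi$ for $u$. Then forgetting $u$ maps the old solution set onto the new one. The fibers are intervals, so this map is a homotopy equivalence. The same holds with both directions reversed.
\smallskip

Our variables will be of a \emph{first} or a \emph{second kind}. A \emph{comparison} is an inequality $u<v$ between variables of the same kind. A \emph{gate} is one of the four inequalities
\begin{equation}\label{eq:gates}
\frac{a'}a\gtrless\frac{b'}b,\qquad\qquad\frac{a'}a+\frac{b'}b\gtrless1,
\end{equation}
whose \emph{arguments} $a,a'$ are of the first kind and $b,b'$ are of the second kind.

\begin{lem}\label{L:normal}
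From a system of size $m$ with solution set $S$, one can compute in polynomial time a system of comparisons and gates with the following properties.
\begin{enumerate}
\item[(i)] The variables are partitioned into $O(m)$ \emph{blocks}. A block consists either of the four distinct arguments of one gate, which occur in no other gate, or of a single variable that occurs in no gate. Each comparison joins two different blocks, and each block takes part in at most four comparisons.
\item[(ii)] There are variables $e,z_i^+,z_i^-$ such that $z_i=(z_i^+-z_i^-)/e$ defines a homotopy equivalence from the solution set to $S$.
\end{enumerate}
\end{lem}

\begin{proof}
We make five changes, each of which preserves the homotopy type and increases the size by at most a constant factor.

\textbf{(1)} Write $z_i=z_i^+-z_i^-$ and $1=(1+1)-1$. Expanding sums, differences and products, write each $g_j$ as $g_j^+-g_j^-$, where all the $g_j^\pm$ are computed from the inputs $1,z_i^\pm$ by $O(m)$ additions and multiplications. The inequalities $g_j^-<g_j^+$ for $j\in J$ define the preimage of $S$ in the positive orthant. It maps onto $S$ with convex fibers.

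\textbf{(2)} For each step $g=g'\circ g''$ of this computation, with $\circ\in\{+,\times\}$, introduce two variables $\overline g,\underline g$ and the inequalities
\[ \overline g>\overline{g'}\circ\overline{g''},\qquad \underline g<\underline{g'}\circ\underline{g''}. \]
For an input, both symbols denote the input itself. Replace $g_j^-<g_j^+$ by $\overline{g_j^-}<\underline{g_j^+}$. Eliminating the new variables in the order of the computation recovers the previous system.

\textbf{(3)} Replace the constant $1$ by a new variable $e$, and each inequality $u\gtrless vw$ by $ue\gtrless vw$. Division by $e$ identifies the new solution set with the product of the old one and $\R_{>0}$. Declare all variables so far to be of the first kind.

\textbf{(4)} For each inequality involving a sum or a product, introduce variables $\beta,\beta'$ of the second kind, and replace
\begin{align*}
ue>vw\quad&\text{by}\quad \frac ve<\frac{\beta'}\beta\quad\text{and}\quad\frac uw>\frac{\beta'}\beta,\\
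u>v+w\quad&\text{by}\quad \frac wu<\frac{\beta'}\beta\quad\text{and}\quad\frac vu+\frac{\beta'}\beta<1.
\end{align*}
For $ue<vw$ and $u<v+w$, reverse all the inequality signs. Eliminating $\beta'$ recovers the original inequality and leaves $\beta$ free. The system now consists of comparisons and gates.

\textbf{(5)} A gate is monotone in each of its four argument positions. Replace the variable $u$ in each position by a new variable $u'$ of the same kind. Add the comparison $u<u'$ if decreasing that argument preserves the gate, and $u'<u$ otherwise. The old variables now occur only in comparisons. If an old variable $u$ is the smaller side of $\nu$ comparisons, add a chain $u<u_1<\dots<u_\nu$ of new variables, and use $u_j$ in place of $u$ in the $j$-th comparison. Treat the comparisons in which $u$ is the larger side symmetrically. Elimination undoes each of these changes.

Now each argument of a gate is in one comparison, and every other variable is in at most three. This gives (i). Composing the projections gives (ii).
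\end{proof}

\subsection{Forms and labels}
For $a,b>0$ and $\epsilon=\pm1$, consider the linear forms
\[ \epsilon\Bigl(\frac{x_1}a-x_3\Bigr),\qquad \epsilon\Bigl(\frac{x_2}b-x_3\Bigr),\qquad \epsilon\Bigl(\frac{x_1}a+\frac{x_2}b-x_3\Bigr). \]
Up to positive factors, these are exactly the forms with sign vectors $\epsilon(+,0,-)$, $\epsilon(0,+,-)$ and $\epsilon(+,+,-)$. We say that such a form has \emph{polarity} $\epsilon$, and that it \emph{carries} the variable $a$ of the first kind, the variable $b$ of the second kind, or both.

\begin{lem}\label{L:gadgets}
In each row of the table, the forms are simultaneously positive at some point of $O_{s(p)}$ if and only if the inequality holds. Replacing $s(p)$ by $-s(p)$ reverses the inequality. In the first two rows, either form may also carry a variable of the other kind.
\[
\begin{array}{l|l|c|c}
\text{polarity }+&\text{polarity }-&s(p)&\text{inequality}\\ \hline
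\text{a form carrying }a&\text{a form carrying }a'&(+,0,+)&a<a'\\
\text{a form carrying }b&\text{a form carrying }b'&(0,+,+)&b<b'\\
\text{a form carrying }a,b&\text{a form carrying }a',b'&(+,-,0)&a'/a>b'/b\\
\text{a form carrying }a,b&\text{one carrying only }a'\text{, one only }b'&(+,+,+)&a'/a+b'/b>1
\end{array}
\]
\end{lem}

\begin{proof}
In the first three rows, positivity at $x$ means respectively
\[ a<\frac{x_1}{x_3}<a',\qquad b<\frac{x_2}{x_3}<b',\qquad \frac ab<\Bigl|\frac{x_1}{x_2}\Bigr|<\frac{a'}{b'}. \]
In the last row, put $\xi=x_1/x_3$ and $\eta=x_2/x_3$. Positivity means $\xi<a'$, $\eta<b'$ and $\xi/a+\eta/b>1$. On the opposite cone all of these conditions are reversed.
\end{proof}

In particular each form can be positive on $O_{s(p)}$ and on $O_{-s(p)}$, so the agreement of signs required in a sign system always holds.

To keep $T$ small we use two standard tools. The first is the routing theorem of Bene\v s \cite{Benes}. Let $(i_1,\dots,i_{2k-1})=(1,2,\dots,k,\dots,2,1)$. Then every permutation $\pi$ of $2^{[k]}$ factors into permutations
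\begin{equation}\label{eq:benes}
\pi=\pi_{2k-1}\circ\dots\circ\pi_1,\qquad \pi_j(\alpha)\triangle\alpha\subseteq\{i_j\}\quad\text{for all }\alpha\subseteq[k],
\end{equation}
and the factors can be computed in time $2^{O(k)}$. We also put $\pi_{2k}=\mathrm{id}$ and $i_0=i_{2k}=i_{2k+1}=1$.

The second tool is a superimposed code, a notion due to Kautz and Singleton \cite{KS}. For $R\ge4$ there are $R$ nonempty subsets of a set of size $O(\log R)$, none contained in the union of at most three others. Indeed, uniformly random subsets of a $\kappa$-element set fail with probability at most $R^4(15/16)^\kappa$. The method of conditional expectations finds such subsets in time polynomial in $R$.

\begin{lem}\label{L:labels}
From a system of size $m$ with solution set $S$, one can compute in polynomial time a labeled sign system with $|T|\le\log m+O(\log\log(m+3))$ whose set of solutions is homotopy equivalent to $S$. Its forms carry variables $e,z_i^\pm$ such that every solution gives a point of $S$ by $z_i=(z_i^+-z_i^-)/e$.
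\end{lem}

\begin{proof}
Start from the system of Lemma~\ref{L:normal}. We \textbf{(1)} replace each comparison by a chain that moves one bit at a time, \textbf{(2)} convert the result to a sign system, and \textbf{(3)} label it.

\textbf{(1)} Choose $k$ with $2\le k\le\log m+O(1)$ and give the blocks distinct \emph{addresses} in $2^{[k]}$. Each comparison shares a block with at most six others. So we can color the comparisons with seven colors, in such a way that comparisons of one color involve disjoint pairs of blocks. For each color $\gamma$, choose a permutation $\pi$ of $2^{[k]}$ that sends the address of the block of $u$ to the address of the block of $v$, for all comparisons $u<v$ of that color. Factor $\pi$ as in \eqref{eq:benes}.

Replace each comparison $u<v$ of color $\gamma$ by a chain
\[ u<u_0<u_1<\dots<u_\nu<v \]
with new variables of the same kind, where $\nu\in\{2k-1,2k\}$ is chosen below. By elimination, this preserves the homotopy type. If the block of $u$ has address $\alpha$, give $u_j$ the address $\pi_j\circ\dots\circ\pi_1(\alpha)$ and the \emph{role} $(\gamma,j)$. Thus $u_0$ has address $\alpha$, and $u_\nu$ has the address of the block of $v$.

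\textbf{(2)} Represent each gate by two or three forms and one constraint, as in the last two rows of Lemma~\ref{L:gadgets}. Represent each single-variable block by a form of polarity $+$ carrying only that variable. The forms of a block receive its address and distinct roles from $\{1,2,3\}$.

Represent each chain variable by a form carrying only that variable, with the same address and role. Let the polarities alternate along the chain, starting from the form that carries $u$. Choose $\nu$ so that the alternation also fits the form that carries $v$. Each comparison of the chain now becomes a constraint, by the first two rows of Lemma~\ref{L:gadgets}.

Two constraints share at most one form, so this is a sign system. Every variable is carried by exactly one form. Hence the set of solutions is the product of the solution set in \textbf{(1)} with the space $\R_{>0}^L$ of scale factors.

\textbf{(3)} Write $\alpha_\ell$ for the address of a form $\ell$. A form is determined by its address and role, because the $\pi_j$ are permutations. Define the \emph{type} of $\ell$ to consist of its role, the number $|\alpha_\ell|$, and, if the role is $(\gamma,j)$, the set $\alpha_\ell\cap\{i_j,i_{j+1}\}$. There are $O(k^2)$ possible types. Choose a superimposed code $(U_\theta)$ indexed by the types, on a set $U$ of size $O(\log k)$. Let $T$ be the disjoint union of $U$ and a copy of $[k]$, and put
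\[ t_\ell=\alpha_\ell\sqcup U_{\operatorname{type}(\ell)}. \]

We check that this is a labeling. The labels are nonempty, so $L(\varnothing)=\varnothing$. Let $q$ be a singleton or a constraint, and suppose $t_\ell\subseteq t_q$. Since $|q|\le3$, the form $\ell$ has the same type as some $\ell'\in q$. In particular $|\alpha_\ell|=|\alpha_{\ell'}|$. Also $\alpha_\ell$ is contained in the union $\alpha_q$ of the addresses of the forms in $q$.

If $\alpha_q=\alpha_{\ell'}$, it follows that $\alpha_\ell=\alpha_{\ell'}$. Otherwise $q$ consists of two chain forms with roles $(\gamma,j-1)$ and $(\gamma,j)$, and $\alpha_q=\alpha_{\ell'}\sqcup\{i_j\}$. For either role, the type of $\ell'$ records that $i_j$ is missing from the address. So $i_j\notin\alpha_\ell$, and again $\alpha_\ell=\alpha_{\ell'}$. In both cases $\ell$ and $\ell'$ have the same address and role, so $\ell=\ell'\in q$.
\end{proof}

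\begin{proof}[Proof of Theorem~\ref{T:universal}]
If $c$ is large enough and $m\le2^n/n^c$, the set $T$ of Lemma~\ref{L:labels} has at most $n-3$ elements. Enlarge it to exactly $n-3$ elements by adding neurons that occur in no label. Let $\C$ be the code \eqref{eq:fibers}, whose table can be computed in time $2^{O(n)}$. Statements 1 and 2 follow from Lemma~\ref{L:code}. Since $\C_\varnothing=2^D$, statement 3 follows from Lemmas~\ref{L:weights} and~\ref{L:project}.
\end{proof}

\subsection{Running time and weights}
We use two results of Basu, Pollack and Roy \cite{BPR}. Consider $s$ strict inequalities in $N$ real variables, of degree at most two and with coefficients in $\{0,\pm1\}$. Their solvability can be decided in time $(2s)^{O(N)}$. If they are solvable, they have a rational solution whose numerators and denominators have $2^{O(N)}$ bits.

For the standard presentation of a code on $n$ neurons, $Z(\cA,\cB)$ is defined by such a system, with $N=n2^n$ and $s\le4^n+n2^n$. By Lemmas~\ref{L:weights} and~\ref{L:presentation}, it is solvable exactly when the code is a stable hyperplane code.

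\begin{proof}[Proof of Theorem~\ref{T:complexity}]
The system just described gives membership in $\ER$ and the upper bound on the running time.

Given a system of size $m$, let $n\ge2$ be least with $m\le2^n/n^c$. Then $2^n/n^c=O(m)$ and $2^n=m^{O(1)}$ as $m\to\infty$. So Theorem~\ref{T:universal} is a polynomial-time reduction from solvability of strict polynomial inequalities, which is $\ER$-complete \cite{SS}. This proves statement 1.

By the sparsification lemma \cite{IPZ}, the Exponential Time Hypothesis rules out time $2^{o(m)}$ for 3-SAT instances with $m$ variables and clauses in total. Write each clause with exactly three literals, allowing repetition. For each Boolean variable take a real variable $z$ with $100(z^2-1)^2<1$, so that $0.9<|z|<1.1$. Represent its two literals by $z$ and $-z$, and require the sum of the literals in each clause to exceed $-2$. This system has size $O(m)$, and it is solvable exactly when the formula is satisfiable. A recognition algorithm with running time $2^{o(2^n/n^c)}$ would therefore decide satisfiability in time $2^{o(m)}$.

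The last sentence of the theorem follows from statements 1 and 3 of Theorem~\ref{T:universal}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:weights}]
If $\C$ is a stable hyperplane code, the bound on rational solutions gives a matrix in $\cW(\C)$ whose entries have $2^{O(n2^n)}$ bits. There are at most $n2^n$ entries, so clearing denominators gives an integer matrix in $\cW(\C)$ with the same bound. By Lemma~\ref{L:weights}, $\log\log M(n)=O(n2^n)$.

For the lower bound let $m=\lfloor2^n/n^c\rfloor$. Starting from $2=1+1$ and squaring $m-4$ times, we obtain a system of size $m$ with solution set
\[ S=\{z\in\R\mid z>2^{2^{m-4}}\}. \]
Let $\C$ be the stable hyperplane code constructed from it above. Suppose $f(x)=Wx-h$ realizes $\C$ on $X=\R^d_{>0}$, with integer entries bounded by $M$. We extract a solution of the sign system with small integer entries.

Fix a form $\ell$. Let $Y_\ell$ be the cone of all $\hat y\in\R^n$ that are nonnegative on $f(X)$ and satisfy
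\[ \hat y|_D\in\overline{O_{s(\ell)}},\qquad \hat y_i\le0\text{ for }i\in t_\ell,\qquad \hat y_i=0\text{ for }i\in T\sm t_\ell. \]
The convex set $f(X)$ misses the open cone
\[ \{\zeta\in\R^n\mid \zeta_i>0\text{ for }i\in t_\ell,\ \ s(\ell)_j\zeta_j<0\text{ whenever }s(\ell)_j\ne0\}, \]
since the points of this cone give non-codewords. Separating the two sets shows that $Y_\ell\ne\{0\}$. Nonnegativity on $f(X)$ means $W^{\mathsf T}\hat y\ge0$ and $\ip h{\hat y}\le0$. Thus $Y_\ell$ is a pointed polyhedral cone, defined by integer inequalities with coefficients bounded by $M$. By Cramer's rule, an extreme ray of $Y_\ell$ contains a nonzero integer vector $\hat y$ with entries bounded by $(nM)^n$. This bound does not depend on $d$.

Let $y_\ell=\hat y|_D$. For each $x\in X$ with $f_i(x)>0$ for all $i\in t_\ell$, we have
\[ \ip{f_D(x)}{y_\ell}\ \ge\ \sum_{i\in t_\ell}|\hat y_i|\,f_i(x). \]
Such points $x$ exist and $\hat y\ne0$, so $y_\ell\neq0$. The inequality also shows that $y_\ell$ is nonnegative on the set $K^D_{t_\ell}$ of Lemma~\ref{L:project}. By Lemma~\ref{L:convex}(c), $y_\ell$ lies in $O_{s(\ell)}$ and is positive on $K^D_{t_\ell}$. For a constraint $p$, the set $K^D_{t_p}$ meets $O_{s(p)}$ by Lemma~\ref{L:convex}(a), and it is contained in $K^D_{t_\ell}$ for every $\ell\in p$. Hence $(y_\ell)$ is a solution of the sign system.

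Each variable carried by a form is the absolute value of a ratio of two nonzero entries of $y_\ell$. It therefore lies between $(nM)^{-n}$ and $(nM)^n$. By Lemma~\ref{L:labels},
\[ 2^{2^{m-4}}<\frac{z^+-z^-}e<(nM)^{2n}. \]
This gives $\log\log M\ge m-O(\log n)$, which is at least $2^n/n^{c+1}$ for large $n$.
\end{proof}

\end{document}
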